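# On the Number of Exchanges Needed for a Near-Best Discrete Linear $L_1$ Approximation

Claude

*Autonomous unpublished manuscript*

Exchange methods for the $L_1$ solution of $n$ equations in $m$ unknowns descend along edges of the graph of the error norm, and may by-pass vertices. It is shown that suitable by-passing gives polynomial bounds, valid from every starting vertex, for reaching a near-best solution. A randomized rule reaches $2m-1$ times the least error for every system. It reaches relative error $O(\varepsilon)$ if every set of equations which is both rank deficient and consistent to within a tolerance $\gamma$ has weight $O(\varepsilon/m)$. The bounds are polynomial in $n$, $1/\gamma$, $\log(1/\varepsilon)$ and the logarithm of a determinant ratio. For a class of sufficiently tall random matrices they hold for all right sides at once. For these matrices the exact solution is reached when the equations are consistent apart from a small fraction of gross errors.

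A deterministic rule is given for an arbitrary matrix and independent data with bounded densities. For polynomial regression at $n$ Chebyshev points, with standard normal errors and $n$ at least a large multiple of $m^3\log n$, it comes within $O(m^3\log n/n)$ of the best approximation at every point. With high probability this takes $O(m^3\log n)$ exchanges from any start whose error is polynomial in $n$.

## 1. Introduction

Let $C$ be a real $n\times m$ matrix of rank $m$, $2\le m<n$, with rows $c_1,\dots,c_n$. An $L_1$ solution of $Ca=f$ is a vector $a^*$ minimizing

$$R(a)=\sum_{i=1}^n|r_i(a)|,\qquad r_i(a)=c_i\cdot a-f_i. \tag{1}$$

We write $R^*=R(a^*)$. Approximation on a finite point set by $m$ given functions is the case in which $c_i$ lists their values at the $i$th point.

Usow [17] minimized (1) by descending from vertex to vertex on the graph of $R$. Abdelmalek [1] identified each such step with one or more dual simplex iterations and removed the Haar condition. The method of Barrodale and Roberts [4] by-passes vertices in the same way. These papers leave open how many steps a descent requires.

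For general linear programs there are descents of quasi-polynomial length [11], and randomized rules with subexponential bounds [13]. Polynomial bounds are known for the parametric rule of Gass and Saaty [9] on randomly perturbed problems [2, 3, 16], where the algorithm prepares its own starting vertex. The bound of [8] needs no perturbation, but is polynomial in a condition number rather than in its logarithm. In general, all parametric paths of a linear program can be exponentially long [5].

We ask instead for a near-best vertex, and allow any starting vertex. We know of no earlier bounds for this problem which are polynomial in $m$ and depend at most logarithmically on the conditioning of the references.

Section 2 describes the descent in terms of subgradients. In Section 3 the right side is arbitrary. The parametric path is interrupted at random times by a step which by-passes vertices. This gives the factor $2m-1$ for every system (Theorem 1). It gives a factor close to one when no substantial set of equations is both nearly rank deficient and nearly consistent (Theorem 2). Tall random matrices satisfying a small-ball condition have this property for all $f$ (Theorem 3).

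In Section 4 the matrix is arbitrary and the data are independent with bounded densities. For $n$ large enough, a deterministic rule attains a prescribed mean accuracy in a number of exchanges which, for bounded optimal residuals, is quadratic in $m$ and logarithmic in $n$ (Theorem 4). Section 5 obtains a much finer accuracy for regression with small leverages (Theorem 5). Examples are given in Section 6, and the limits of the results are discussed in Section 7.

## 2. Exchanges and Subgradients

We write $|\cdot|$ for Euclidean length. A *reference* is a set $B$ of $m$ indices whose rows form a nonsingular matrix $C_B$. Its *vertex* is $a_B=C_B^{-1}f_B$.

The system is *nondegenerate* if, at every $a$, the rows with zero residual are linearly independent. This holds for almost every $f$, and we assume it. Degenerate systems are treated after Theorem 2.

Let $J\subset B$ have $m-1$ elements, and let $d$ be orthogonal to the rows in $J$. Suppose that $R$ has slope $-\sigma<0$ at $a_B$ in the direction $d$. On the half-line $a_B+\theta d$, further residuals $r_{t_1},r_{t_2},\dots$ vanish at $0<\theta_1<\theta_2<\cdots$. Put $p_k=|c_{t_k}\cdot d|$. Then $|r_{t_k}(a_B)|=\theta_kp_k$, and the slope just beyond $\theta_k$ is

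$$-\sigma+2(p_1+\cdots+p_k). \tag{2}$$

The final slope is $\|Cd\|_1>0$.

An *exchange* replaces $B$ by $J\cup\{t_k\}$ for some $k$ such that the slope is negative up to $\theta_k$. A dual simplex iteration takes $k=1$, and Usow's step goes to the minimum on the line. Every exchange decreases $R$ and consists of at most $n$ dual simplex iterations [1].

The subgradients of $R$ at $a$ are the vectors $C^T\xi$ with $|\xi_i|\le1$ and $\xi_i=\operatorname{sgn}r_i(a)$ whenever $r_i(a)\ne0$. At $a_B$ they form a parallelepiped $Z_B$ of volume $2^m|\det C_B|$, which we call a *cell*. All cells lie in

$$Z=\{C^T\xi:\ |\xi_i|\le1\},$$

the unit ball of the norm

$$\|y\|_Z=\max_{d\ne0}\ \frac{y\cdot d}{\|Cd\|_1}.$$

The first lemma records the familiar tiling of a zonotope (compare [15]) and the parametric rule.

**LEMMA 1.** *The cells cover $Z$ and have disjoint interiors. For almost every $y\in Z$, the segment from $y$ to $0$ passes between cells through the relative interiors of common facets. Each passage is an exchange with $k=1$. If $z$ is the crossing point and $d$ is the direction of the exchange, its slope is $z\cdot d<0$.*

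*Proof.* For $y=C^T\xi\in Z$, the function

$$R(a)-y\cdot a=\sum_i\bigl(|r_i(a)|-\xi_ir_i(a)\bigr)-\xi\cdot f$$

is bounded below. Since $C$ has rank $m$, it attains its minimum at a vertex $a_B$, and then $y\in Z_B$. If $y$ is interior to $Z_B$, this minimizer is unique. This proves the first assertion.

A facet of $Z_B$ is the set of subgradients on an edge leaving $a_B$. If $d$ is the direction of that edge, the facet is the part of $Z_B$ on which the scalar product with $d$ is greatest, and this greatest value is the slope. For an unbounded edge the slope is $\|Cd\|_1$, so the facet lies on the boundary of $Z$. For a bounded edge, the facet is shared with the cell of the other endpoint.

Exclude the boundary of $Z$, the cones over faces of dimension at most $m-2$, and the facet hyperplanes which contain $0$. These form a null set. For any other $y$, when $sy$ leaves a cell as $s$ decreases, $sy\cdot d$ is increasing. Hence $y\cdot d<0$, and so $z\cdot d<0$. ∎

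Call $a$ *$\varepsilon$-stationary* if $R$ has a subgradient $y$ at $a$ with $\|y\|_Z\le\varepsilon$.

For a reference $B$, define $w$ by $C^Tw=0$ and $w_i=\operatorname{sgn}r_i(a_B)$ for $i\notin B$. Up to sign, this is the basic solution of the dual program in [1]. Its largest infeasibility is

$$v=\max_{j\in B}\,(|w_j|-1)_+ .$$

**LEMMA 2.** *If $a$ is $\varepsilon$-stationary and $\varepsilon<1$, then*

$$R(a)\le\frac{1+\varepsilon}{1-\varepsilon}\,R^*. \tag{3}$$

*If in addition $a^*$ is strongly unique with a constant $\lambda>\varepsilon$, meaning that*

$$R(x)\ge R^*+\lambda\|C(x-a^*)\|_1\quad\text{for all }x, \tag{4}$$

*then $a=a^*$. Moreover, every reference satisfies*

$$R(a_B)-R^*\le v\sum_{j\in B}|r_j(a^*)|. \tag{5}$$

*Proof.* The subgradient inequality gives

$$R(a)-R^*\le\varepsilon\|C(a-a^*)\|_1\le\varepsilon\,(R(a)+R^*).$$

The first two assertions follow. Since $C^Tw=0$, we have $R(a_B)=w\cdot r(a_B)=w\cdot r(a^*)$, which gives (5). ∎

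## 3. A Descent for Arbitrary Data

**Algorithm I** has a real parameter $0<\kappa\le1$ and an integer parameter $T$. Given a reference $B$, choose $y$ uniformly in $Z_B$ and repeat the following cycle.

(1) Choose $l$ uniformly from $1,\dots,T$. Move $y$ straight toward $0$, making the exchange of Lemma 1 at each of the first $l-1$ facets crossed. If $0$ is reached without an $l$th crossing, the current vertex is optimal and the algorithm stops.

(2) Let $z$ be the $l$th crossing point and $d$ the direction of the corresponding edge. Normalize by $\|Cd\|_1=1$, so that $\sigma=-z\cdot d\in(0,1]$. Choose $U$ uniformly in $(0,\kappa\sigma)$. Let $q$ be the first index with $2(p_1+\cdots+p_q)\ge U$, and enter $t_q$ into the reference.

(3) Begin the next cycle at

$$y'=z+\sum_{k=1}^q\alpha_k\operatorname{sgn}(c_{t_k}\cdot d)\,c_{t_k}, \tag{6}$$

where $\alpha_k=2$ for $k<q$, and $\alpha_q\in(0,2]$ is determined by $\sum\alpha_kp_k=U$.

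By (2), step (2) is an exchange. The coefficient of $c_{t_k}$ in $z$ is $-\operatorname{sgn}(c_{t_k}\cdot d)$, so $y'$ lies in the cell of the new reference. Also $y'\cdot d=z\cdot d+U$.

Put

$$\Delta=\frac{\sum_B|\det C_B|}{\min_B|\det C_B|},$$

where $B$ runs over references. This number does not depend on $f$. For an integer matrix with entries bounded by $H$, we have $\log\Delta=O(m\log(nH))$.

The next lemma shows that an unsuccessful descent must spread over more and more of $Z$. Volume growth was used to bound diameters in [6]. Here the growth comes from the by-passing step, and every move is downhill.

**LEMMA 3.** *Let $0<\varepsilon<1$. Suppose that $\|y'\|_Z^m\le Q\|z\|_Z^m$ in every cycle with $\|z\|_Z>\varepsilon$, and that*

$$T\ge 2Qmn\,\kappa^{-1}\ln(1/\varepsilon). \tag{7}$$

*Then the probability that no $\varepsilon$-stationary vertex is visited in $\ell$ cycles is at most $2^{-\ell}m\Delta\ln(1/\varepsilon)$.*

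*Proof.* Restrict the distribution of $y$ after $\ell$ cycles to the event that no such vertex has been visited. This restricted distribution is supported on $\varepsilon<\|y\|_Z\le1$. We claim that it has a density satisfying

$$g_\ell(y)\le A_\ell\|y\|_Z^{-m},\qquad A_\ell=2^{-\ell}/\operatorname{vol}Z_{B_0}, \tag{8}$$

where $B_0$ is the starting reference. This is clear for $\ell=0$.

Assume (8). Fix a descending edge, with direction $d$, slope $-\sigma$ and facet $W$. The hyperplane of $W$ is at distance $\sigma/|d|$ from the origin. Write a point whose segment crosses $W$ as $y=e^tz$, with $z\in W$. If $dS$ denotes area on $W$, then

$$dy=e^{mt}\,\frac{\sigma}{|d|}\,dt\,dS(z).$$

A segment crosses $W$ at most once, so step (1) selects $W$ with probability at most $1/T$. Only points with $\|z\|_Z>\varepsilon$ contribute, and for these $0\le t\le\ln(1/\varepsilon)$. The factor $e^{mt}$ cancels against (8). Hence the density of the selected point $z$ on $W$ is at most

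$$\frac{A_\ell\ln(1/\varepsilon)}{T}\,\frac{\sigma}{|d|}\,\|z\|_Z^{-m}.$$

For the fixed edge, (6) has the form $y'=z+u(U)$ with $u(U)\cdot d=U$. This map is one-to-one, and $dy'=dS(z)\,dU/|d|$. The density of $U$ is $1/(\kappa\sigma)$. The edge therefore contributes at most

$$\frac{A_\ell\ln(1/\varepsilon)}{T\kappa}\,\|z\|_Z^{-m}
\le\frac{A_\ell Q\ln(1/\varepsilon)}{T\kappa}\,\|y'\|_Z^{-m}$$

to $g_{\ell+1}(y')$. Both the slope and the shape of the cell have dropped out.

Almost every $y'$ belongs to just one cell. An edge contributing to $y'$ lies on one of the $m$ lines through the vertex of that cell, and each line contains at most $n$ edges. Summing over these edges and using (7) proves (8) for $\ell+1$.

Finally,

$$\int_{\varepsilon<\|y\|_Z\le1}\|y\|_Z^{-m}\,dy=m\operatorname{vol}(Z)\ln(1/\varepsilon),$$

and $\operatorname{vol}Z\le\Delta\operatorname{vol}Z_{B_0}$ by Lemma 1. ∎

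**THEOREM 1.** *For every system and every starting reference, Algorithm I with $\kappa=1$ and $T=12n$ reaches*

$$R\le(2m-1)R^*$$

*within $12n\lceil\log_2(6\Delta)\rceil$ exchanges, with probability at least $3/4$.*

*Proof.* Take $\varepsilon=1-1/m$. Since $\|y'\|_Z\le1$ and $\varepsilon^{-m}\le4$, we may take $Q=4$. Also $m\ln(1/\varepsilon)\le\ln4$, so (7) holds. A cycle contains at most $T$ exchanges. Apply Lemma 3 and (3). ∎

To go further, we must control the distance from $z$ to $y'$. Define the *weight* of a set $S$ of equations by

$$\mu(S)=\max_{d\ne0}\ \frac{\sum_{i\in S}|c_i\cdot d|}{\|Cd\|_1}.$$

Call $S$ *$\gamma$-flat* if there are $d\ne0$ and $a$ for which both

$$\sum_{i\in S}|c_i\cdot d|\le\gamma\|Cd\|_1
\qquad\text{and}\qquad
\sum_{i\in S}|r_i(a)|\le\gamma R^*. \tag{9}$$

Thus a flat set is nearly rank deficient and also nearly consistent.

**THEOREM 2.** *Let $0<\gamma\le1$ and $0<\varepsilon\le1/2$. Suppose that every $\gamma$-flat set has weight at most $\delta$. From any reference, two successive runs of Algorithm I, with suitable parameters, visit an $\varepsilon$-stationary vertex within*

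$$O\!\left(\frac{m^2n}{\gamma}\;e^{4m\delta/\varepsilon}\,\log\frac1\varepsilon\,\log\frac{m\Delta}{\varepsilon}\right) \tag{10}$$

*exchanges, with probability at least $1/2$. That vertex and all later ones satisfy (3). If (4) holds with $\lambda>\varepsilon$, the vertex is the exact solution.*

*Proof.* The first run is that of Theorem 1. Suppose it succeeds, so that $R\le2mR^*$ from then on. Start a second run with $\kappa=\gamma/(2m)$.

Consider step (2), starting at a vertex $a$, and let $S=\{t_1,\dots,t_{q-1}\}$. We have

$$\sum_{k<q}p_k\le\kappa\sigma/2\le\gamma .$$

The slope up to $\theta_q$ is at most $-(1-\kappa)\sigma$, so $(1-\kappa)\sigma\theta_q\le R(a)$. Consequently

$$\sum_{i\in S}|r_i(a)|\le\frac{\theta_q\kappa\sigma}{2}\le\kappa R(a)\le\gamma R^*.$$

Thus $S$ is $\gamma$-flat. Since $m\ge2$, the single equation $t_q$ is also $\gamma$-flat. By (6),

$$\|y'-z\|_Z\le2\mu(S)+2\mu(\{t_q\})\le4\delta .$$

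When $\|z\|_Z>\varepsilon$, this gives $\|y'\|_Z\le(1+4\delta/\varepsilon)\|z\|_Z$. Lemma 3 therefore applies with $Q=e^{4m\delta/\varepsilon}$.

Take the least $T$ satisfying (7), and $\ell=\lceil\log_2(4m\Delta\ln(1/\varepsilon))\rceil$. The second run fails with probability at most $1/4$. The remaining assertions follow from Lemma 2. ∎

Since $R$ never increases, repeating the procedure $k$ times reduces the probability of failure to $2^{-k}$.

Theorems 1 and 2 extend to degenerate systems when ties are resolved by a sufficiently small generic perturbation of $f$. There are finitely many references and sets $S$. By continuity, a small enough perturbation preserves the signs of all nonzero residuals at vertices, preserves strict inequalities between values of $R$ at vertices, and creates no new $\gamma$-flat set. A reference which is $\varepsilon$-stationary for the perturbed system is then $\varepsilon$-stationary for the original one. The exchanges do not increase the original $R$, although some may leave it unchanged.

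The first condition in (9) involves only the matrix. Hence the hypothesis of Theorem 2 can hold for all right sides at once.

**THEOREM 3.** *Let the rows of $C$ be independent random vectors with $|c_i|\le1$ and*

$$\Pr(|c_i\cdot d|\le t)\le\beta t\qquad(|d|=1,\ t>0).$$

*Let $0<\varepsilon\le1/2$ and $n\ge800\beta m^2/\varepsilon$. With probability at least $1-3/n$, the matrix has the following property. For every $f$ and every starting reference, the procedure of Theorem 2 visits an $\varepsilon$-stationary vertex within*

$$O(\beta^2m^3n^4\log^2n)$$

*exchanges, with probability at least $1/2$ over its own choices. If $\varepsilon<1/2$ and $f$ differs from some $Ca^\circ$ in at most $n/(256\beta)$ entries, that vertex is $a^\circ=a^*$.*

*Proof.* Necessarily $\beta\ge1$. For $t\le1$, the unit sphere has a $t$-net with at most $(3/t)^m$ points. Hence the probability that some unit vector $d$ satisfies $|c_i\cdot d|\le t$ for $k$ rows is at most

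$$(3/t)^m\binom nk(2\beta t)^k. \tag{11}$$

For $k=\lceil n/2\rceil$ and $t=1/(32\beta)$, this is at most $(96\beta)^m2^{-n}\le1/n$. Outside this event, $\|Cd\|_1\ge n|d|/(64\beta)$ for all $d$, and so

$$\mu(S)\le64\beta|S|/n\quad\text{for every }S. \tag{12}$$

For $k=3m$ and $t=(\beta n)^{-2}$, (11) is at most $(24/(\beta n))^m\le1/n$. Put $\gamma=\beta^{-2}n^{-3}$. Since $\|Cd\|_1\le n|d|$, outside this second event every $\gamma$-flat set has fewer than $3m$ elements. We may thus take $\delta=192\beta m/n$, which gives $4m\delta/\varepsilon\le1$.

For any $m$ rows, the absolute determinant is the product of the distances of the successive rows from the spans of their predecessors. Given those predecessors, each distance $D$ satisfies $\Pr(D\le t)\le\beta t$, so $\mathbb E D^{-1/2}\le2\sqrt\beta$. By Markov's inequality and a union bound, all these determinants exceed $(4\beta n^2)^{-m}n^{-2}$, except with probability $1/n$. They are at most one, so $\log\Delta=O(m\log n)$. Substitution in (10) gives the stated count.

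Finally, suppose that $f=Ca^\circ$ outside a set $E$. The triangle inequality gives

$$R(a)-R(a^\circ)\ge(1-2\mu(E))\,\|C(a-a^\circ)\|_1 .$$

If $|E|\le n/(256\beta)$, then (12) gives (4) with $\lambda=1/2$. ∎

## 4. A Descent for Data with Random Errors

Now let $C$ be any fixed matrix of rank $m$. Let the $f_i$ be independent, with densities bounded by $\phi$. The system is then almost surely nondegenerate.

**Algorithm II** repeats the following steps while $v>0$.

(1) Choose $j\in B$ with $|w_j|-1=v$. Determine $d$ by $c_j\cdot d=\operatorname{sgn}w_j$ and $c_i\cdot d=0$ for the other $i\in B$. The slope in this direction is $-v$.

(2) Let $q$ be the first index with $p_1+\cdots+p_q\ge v/4$.

(3) If one of $p_1,\dots,p_q$ is at least $2$, enter the equation with the largest $p_k$. Otherwise enter the equation among $t_1,\dots,t_q$ with the largest absolute residual at $a_B$.

By (2), the slope is less than $-v/2$ throughout the exchange. The chosen *pivot* $p=p_k$ is the factor by which $|\det C_B|$ changes.

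The preference for large pivots goes back to Harris [10], and counting exchanges by the growth of a determinant is a device used by Knuth [12]. We shall see that a step which fails to double the determinant must reduce the error.

Put $N=\lceil(m+1)\log_2n\rceil$, and let $D_{\max}$ be the largest value of $|\det C_B|$.

**LEMMA 4.** *With probability at least $1-2/n$, every reference $B$ has both of the following properties.*

(i) *For $N<k\le n-m$, the $k$th smallest of the numbers $|r_i(a_B)|$, $i\notin B$, exceeds $k/(11n\phi)$.*

(ii) $D_{\max}/|\det C_B|\le n^{m+1}\bigl(1+2\phi R(a_B)\bigr)^m$.

*Proof.* Given $f_B$, the other residuals are independent with densities at most $\phi$. Thus (i) fails for a given $B$ and $k$ with probability at most

$$\binom nk\left(\frac{2k}{11n}\right)^k\le2^{-k}.$$

The sum over $B$ and $k>N$ is at most $1/n$.

For (ii), fix a reference $\hat B$ attaining $D_{\max}$. Let $B\ne\hat B$, $k=|B\setminus\hat B|$ and $\Delta_B=D_{\max}/|\det C_B|$. The residuals of $a_B$ on $\hat B\setminus B$ are affine functions of the $k$ data on $B\setminus\hat B$. The absolute Jacobian determinant is $\Delta_B$. Conditioning on the other data gives

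$$\Pr(R(a_B)\le u)\le(2\phi u)^k/\Delta_B .$$

Choose $u$ so that the right side equals $n^{-m-1}$, and sum over $B$. ∎

Write $G=R-R^*$, and let $R_0$ be the value of $R$ at the starting vertex.

**LEMMA 5.** *Assume the conclusions of Lemma 4. Let $G_0>0$ and $G_i=2^iG_0$. Suppose that every vertex with $G_i<G\le2G_i$ has $v\ge V_i$, where $V_i\ge8N$. Then Algorithm II reaches $G\le G_0$ within*

$$O\!\left(m\log(n+\phi R_0)+n\phi\sum_{i\ge0}\frac{G_i}{V_i^2}\right) \tag{13}$$

*exchanges.*

*Proof.* Consider an exchange which starts with $G_i<G\le2G_i$. Let $D$ be the decrease in $R$, and let $p$ be the pivot.

If $p<2$, all of $p_1,\dots,p_q$ are less than $2$. Hence $q>v/8\ge N$. By Lemma 4(i), the entering residual exceeds $v/(88n\phi)$ in absolute value. The step length is this absolute residual divided by $p$, so

$$D\ge\frac{v^2}{176\,n\phi\,p}.$$

Since $1/p+\ln p\ge1$, it follows that

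$$\frac{176\,n\phi\,D}{V_i^2}+\ln p\ \ge\ \ln2. \tag{14}$$

If $p\ge2$, (14) holds trivially.

Sum (14) over the exchanges. Those starting in the $i$th range have total decrease at most $2G_i$. The product of all the pivots is at most $D_{\max}/|\det C_{B_0}|$, which is bounded by Lemma 4(ii). ∎

**THEOREM 4.** *Let $C$ have rank $m$, and let the $f_i$ be independent with densities at most $\phi$. Put $M=\max_i|r_i(a^*)|$. With probability at least $1-2/n$, the following holds for every starting reference and every $\varepsilon\ge8NmM/n$. Algorithm II reaches*

$$R/n\le R^*/n+\varepsilon$$

*within*

$$O\!\left(m\log(n+\phi R_0)+\frac{\phi m^2M^2}{\varepsilon}\right)$$

*exchanges.*

*Proof.* By (5), $v\ge G/(mM)$. Apply Lemma 5 with $G_0=\varepsilon n$ and $V_i=G_i/(mM)$. The sum in (13) equals $2m^2M^2/(\varepsilon n)$. ∎

## 5. The Regression Model

Suppose now that $f=Ca^\circ+e$. The errors $e_i$ are independent and have median zero. Their densities are at most $\phi$ everywhere and at least $\phi_0>0$ on $[-1,1]$. Constants in this section may depend on $\phi$ and $\phi_0$.

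Let $P$ be the orthogonal projection onto the range of $C$. The largest *leverage* is $h=\max_iP_{ii}$. Then

$$h\ge m/n,\qquad |c_i\cdot d|\le\sqrt h\,|Cd|. \tag{15}$$

Put $\rho=1/(2\sqrt h)$ and $X_0=64N\sqrt h/\phi_0$. We assume that $m^2h\log n$ is smaller than a suitable constant, so that

$$mh\le\tfrac14,\qquad mX_0<\rho,\qquad 64\sqrt N/\phi_0<\rho. \tag{16}$$

**LEMMA 6.** *With probability at least $1-2/n$, every optimal vertex $a^*$ satisfies $|C(a^*-a^\circ)|<\rho$, and every vertex $a$ with $X=|C(a-a^*)|\ge X_0$ satisfies*

$$R(a)-R^*\ge\frac{\phi_0}{8}\,X\min(X,\rho). \tag{17}$$

*Proof.* Let $a$ be the vertex of a fixed reference. Let $a'$ be either $a^\circ$ or the vertex of a second fixed reference. Condition on the at most $2m$ data which determine these points. Suppose that $|C(a'-a^\circ)|\le\rho$ and $X=|C(a-a')|\ge X_0$.

Let $\tilde a$ be the point of the segment from $a'$ to $a$ for which $x=C(\tilde a-a')$ has length $\tilde X=\min(X,\rho)$. By (15), both $c_i\cdot a'$ and $c_i\cdot\tilde a$ lie within $1$ of $c_i\cdot a^\circ$.

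For each remaining index $i$, consider the event that $f_i$ lies strictly between $c_i\cdot a'$ and $c_i\cdot a'+x_i/2$. Its probability is at least $\phi_0|x_i|/2$. When it occurs, the residual changes sign between $a'$ and $\tilde a$, and $|r_i(\tilde a)|\ge|x_i|/2$.

Let $Y$ be the sum of $|x_i|$ over the indices for which this event occurs. For every subgradient $y=C^T\xi$ at $a'$,

$$R(\tilde a)-R(a')-y\cdot(\tilde a-a')=\sum_i\bigl(|r_i(\tilde a)|-\xi_ir_i(\tilde a)\bigr)\ge Y.$$

The summands of $Y$ are independent and at most $\sqrt h\,\tilde X$. Also

$$\mathbb EY\ge\frac{\phi_0}{2}(1-2mh)\tilde X^2\ge\frac{\phi_0}{4}\tilde X^2 .$$

Chernoff's inequality gives

$$\Pr\bigl(Y<\phi_0\tilde X^2/8\bigr)\le\exp\bigl(-\phi_0\tilde X/(32\sqrt h)\bigr)\le e^{-2N}.$$

There are at most $2n^{2m}$ choices of the pair. By convexity along the segment, except with probability $1/n$, every pair satisfying our suppositions has

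$$R(a)-R(a')-y\cdot(a-a')\ge\frac{\phi_0}{8}\,X\min(X,\rho). \tag{18}$$

At $a^\circ$ the subgradient is $C^Ts$, where the $s_i$ are independent symmetric signs. A $\tfrac12$-net of the unit sphere in the range of $C$, together with Hoeffding's inequality, gives

$$\Pr\bigl(|Ps|>8\sqrt N\bigr)\le5^me^{-8N}\le1/n.$$

Exclude this event too. If $|C(a^*-a^\circ)|\ge\rho$, then (18) with $a'=a^\circ$ and $a=a^*$ yields $\phi_0\rho/8\le8\sqrt N$, contrary to (16). We may therefore apply (18) with $a'=a^*$ and $y=0$, which gives (17). ∎

**THEOREM 5.** *In the above model, let $m^2h\log n$ be sufficiently small, and let $a^*$ be an optimal vertex. With probability at least $1-4/n$, from every starting reference Algorithm II needs at most*

$$O\bigl(m^2nh\,(\log n+\max_i|e_i|)+m\log(n+R_0)\bigr) \tag{19}$$

*exchanges to reach a vertex $a$ with*

$$|C(a-a^*)|=O\bigl(m^2\sqrt h\,\log n\bigr). \tag{20}$$

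*Every vertex at or below that level of $R$ also satisfies (20). The references of all these vertices are contained in one set of $O(m^2nh\log n)$ equations.*

*Proof.* Assume the conclusions of Lemmas 4 and 6. Then $M\le\max_i|e_i|+1/2$. For a vertex $a=a_B$, put $X=|C(a-a^*)|$. For $j\in B$ we have $r_j(a^*)=c_j\cdot(a^*-a)$. Thus (5) and (15) give

$$G\le vm\min(\sqrt h\,X,\ M). \tag{21}$$

Set $G_0=\phi_0m^2X_0^2/8$. By (16) and (17), $G\le G_0$ implies $X\le mX_0$, which is (20).

Suppose that $v<8N$. Either $X<X_0$, or (17) and (21) give $\min(X,\rho)\le mX_0$. In both cases $X\le mX_0$, and then (21) gives $G\le G_0$. Hence $v\ge8N$ whenever $G>G_0$.

For $G>G_0$, (17) gives

$$X\le\max\Bigl(\sqrt{8G/\phi_0},\ 8G/(\phi_0\rho)\Bigr).$$

Substituting in (21), we find a constant $c>0$ such that

$$v^2\ge\frac{c\min(G,1/h)}{m^2h},\qquad v^2\ge\frac{G^2}{m^2M^2}.$$

We apply Lemma 5 with the best of these three lower bounds for $v$. Since $G_0\ge h\ge1/n$, there are $O(\log n)$ indices with $G_i\le1/h$. Each contributes $O(m^2h)$ to the sum in (13). The others contribute

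$$O\Bigl(m^2\sum_i\min\bigl(h^2G_i,\ M^2/G_i\bigr)\Bigr)=O(m^2hM),$$

because the terms decrease geometrically on both sides of $G_i=M/h$. This proves (19).

Finally, an equation in a reference with $G\le G_0$ has $|r_j(a^*)|\le mX_0\sqrt h$. By Lemma 4(i), applied at $a^*$, there are at most

$$m+N+11n\phi\,mX_0\sqrt h=O(m^2nh\log n)$$

such equations. ∎

## 6. Examples

First let the rows be uniformly distributed in the unit ball. Then $\beta=O(\sqrt m)$, and Theorem 3 applies once $n$ exceeds a constant multiple of $m^{5/2}/\varepsilon$. The right side and the starting reference may both be chosen after inspecting the matrix. The ability of $L_1$ minimization to remove sparse gross errors is well known [7]. Theorem 3 adds that a descent along edges finds this exact solution in polynomially many exchanges.

Next consider polynomials of degree less than $m$ at the $n$ zeros of the Chebyshev polynomial of degree $n$. This is a Haar system, as in Usow's original setting. Discrete orthogonality gives $h\le2m/n$. Since $|P_{ij}|\le h$, we have $\mu(S)\le2m|S|/n$.

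Suppose that no such polynomial fits $f$ with total error at most $\gamma R^*$ on more than $\varepsilon n/(2m^2)$ points. Then we may take $\delta=\varepsilon/m$, and the exponential factor in Theorem 2 is a constant. No randomness of $f$ is needed.

For the same polynomials, let $f$ be a polynomial of degree less than $m$ plus independent standard normal errors. Let $n$ exceed a large multiple of $m^3\log n$, and let $R_0$ be polynomially bounded in $n$. By Theorem 5, $O(m^3\log n)$ exchanges suffice with probability $1-O(1/n)$. By (15) and (20), the resulting polynomial differs from the best $L_1$ approximation by $O(m^3\log n/n)$ at every data point.

## 7. Comments and Conclusion

In [1], by-passing groups several dual simplex iterations into one step. The results above show that the freedom to choose where that step ends can be used to bound the length of the whole descent. In Algorithm I a random stopping place forces the volume reached to grow. In Algorithm II the stopping place gains either in determinant or in error.

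The bounds concern these two rules, and we have not proved them for Usow's cyclic rule with exact line search. Exact solutions are obtained only under strong uniqueness, as in Theorems 2 and 3. The estimates beyond Theorem 1 are useful for tall systems, with $n$ at least of order $m^2$ up to logarithmic factors.

Two questions remain open here. The first is whether the factor $2m-1$ in Theorem 1 can be replaced by $1+\varepsilon$ for every system, with a number of exchanges polynomial in $n$, $1/\varepsilon$ and $\log\Delta$. The second is whether the final descent, among the equations left by Theorem 5, can be completed in polynomially many exchanges.
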